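# SAME FUNCTION, SAME BOTTLENECK: NO SINGLE CHART KEEPS THREE COLLIDING GAUSSIANS WELL CONDITIONED BEYOND ONE DIMENSION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A change of coordinates can remove the ill-conditioning of colliding common-width Gaussians on a line. We prove that it cannot do so in the plane or in space. Consider a sum of $n\ge3$ Gaussians in dimension $d\ge2$, with $N$ parameters, atoms at least $\delta$ apart in parameter space, and amplitudes allowed to be as small as order $\delta^2$. Every smooth invertible reparameterization has Gauss–Newton condition number $\Omega(\delta^{-(N-3)/(N-1)})$ at some such state. It may be nonlinear, mix geometry with color, and be designed for the given $\delta$. The result covers learned anisotropic covariances, any number of channels and sufficiently large pixel grids. For common widths, positive scalar amplitudes, bounded centers and the continuum norm, we obtain a classification: uniformly conditioned coordinates exist exactly when $d=1$ or $n\le2$. Charts that retain geometry and treat channels separately face a stronger limit when $d\ge2$ and amplitudes are unrestricted. Even with optimal block preconditioning, each fixed chart of this kind has worst-case condition number $\Omega(\delta^{-4(n-1)})$ as $\delta\to0$. For common widths in the continuum norm, none improves on the leading constant of energy-normalized coordinates.

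## 1 INTRODUCTION

Gaussian representations (Kerbl et al., 2023; Zhang et al., 2024) become ill-conditioned when atoms overlap, because large parameter motions can then leave the image almost unchanged. Gauss–Newton and natural-gradient methods correct for this with a linear solve at every step. A reparameterization would make the correction once. *Is there one coordinate system in which a Gaussian model stays well conditioned, however closely its atoms approach?*

Anonymous (2026) gives two reasons for hope. Energy normalization decouples the shape and color of a single atom. Fixed Hermite measurements bound the geometry–appearance coupling of a whole one-dimensional, common-width cluster, with no dependence on separation or amplitude ratios. That paper also proves lower bounds, but only for charts that keep the geometry coordinates. It leaves open clusters in two and three dimensions, learned shapes, and unrestricted coordinates.

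We show that the answer changes with the dimension. Place three equal atoms on an equilateral triangle of size $\delta$ and rotate it. The moments through order two stay fixed, so a full turn has length of order $\delta^3$ in image space. Flattening the triangle or extinguishing an atom changes the second moments, at a cost of order $\delta^2$. The model therefore contains a loop much shorter than any motion that could undo it. An open subset of Euclidean space has no such loop, so every chart must distort the model.

**Contributions.** Our main result turns this observation into a polynomial lower bound for all charts, including charts of the anisotropic, multichannel, finite-pixel additive model (Theorem 1). We then determine exactly when positive common-width Gaussians admit uniformly conditioned coordinates (Theorem 2). Finally, we find the sharp collision asymptotics for fixed channelwise charts that retain geometry, in the common-width continuum model (Theorem 3). Such charts remove all dependence on separation on a line, and gain nothing to leading order in the plane.

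## 2 Models, Charts and Condition Numbers

**Additive models.** A *dictionary* is a smooth map $\psi$ from a nonempty open set $\Theta\subset\mathbb R^m$ to a real Hilbert space $H$. A *state* consists of $n$ distinct geometries $\theta_i\in\Theta$ and nonzero colors $c_i\in\mathbb R^p$. It has $N=n(m+p)$ parameters and renders

$$f=\sum_{i=1}^n\psi(\theta_i)\otimes c_i. \tag{1}$$

A state is *$\delta$-separated* if $|\theta_i-\theta_j|\ge\delta$ for $i\ne j$.

In a *Gaussian model*, $\psi(\theta)$ is a Gaussian density on $\mathbb R^d$. The *common-width* model learns the center, $\theta=\mu$, with covariance $\sigma^2I$. The *anisotropic* model learns $\theta=(\mu,\Sigma)$. The output space is either $L^2(\mathbb R^d)$ or the space of values on a tensor grid with at least $3n$ pixels per axis. Peak, mass and energy normalizations differ by a chart, so this choice does not affect statements about all charts.

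**Unrestricted charts.** A *chart* $\chi$ is a smooth map from an open set of states to $\mathbb R^N$ that has invertible differential and is injective on each connected component. Its Gauss–Newton matrix is $G_\chi=J^*J$, where $J=D(f\circ\chi^{-1})$. For a set $X$ of states, define

$$\kappa_{\rm pt}(\chi,X)=\sup_X\frac{\lambda_{\max}(G_\chi)}{\lambda_{\min}(G_\chi)},\qquad \kappa_{\rm un}(\chi,X)=\frac{\sup_X\lambda_{\max}(G_\chi)}{\inf_X\lambda_{\min}(G_\chi)}. \tag{2}$$

The pointwise number governs gradient descent when the step size is retuned at each state. The uniform number governs a single step size.

**Appearance charts.** An *appearance chart* has the form $(\theta,c)\mapsto(\theta,Q(\theta,c))$. Here $Q$ is smooth for all distinct geometries and all $c\in\mathbb R^{np}$, and each $Q(\theta,\cdot)$ is a diffeomorphism. It is *channelwise* if it transforms each channel separately, possibly followed by a fixed invertible linear map. The Hermite chart of Anonymous (2026) is channelwise, as is the energy chart $E$, given by $Q_i=\|\psi(\theta_i)\|c_i$.

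Let $\rho$ be the largest canonical correlation between the geometry and appearance tangent spaces in this chart. The best condition number attainable by dense rescaling within the two blocks is $(1+\rho)/(1-\rho)$ (Elsner, 1984). We write

$$K_Q(\delta)=\sup_{\delta\text{-separated states}}\frac{1+\rho}{1-\rho}, \tag{3}$$

assigning the value $\infty$ to a rank-deficient state. Thus $K_Q$ already grants an ideal block preconditioner at every state.

**Constants.** Constants, including those implicit in $\lesssim$, $\gtrsim$ and $\asymp$, may depend on $n$, $p$ and the dictionary. They never depend on $\delta$. They depend on a chart only when it appears as a subscript.

## 3 What Coordinates Can and Cannot Remove

### 3.1 A rotating triangle obstructs every chart

**Theorem 1 (unrestricted lower bound).** Take any Gaussian model with $d\ge2$, $n\ge3$ and $p\ge1$. For every sufficiently small $\delta$ there is a compact connected set $\mathcal N_\delta$ of $\delta$-separated states, with positive colors satisfying $\delta^2\lesssim|c_i|\lesssim1$, such that every chart defined near $\mathcal N_\delta$ obeys

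$$\kappa_{\rm pt}(\chi,\mathcal N_\delta)\gtrsim\delta^{-(N-3)/(N-1)},\qquad \kappa_{\rm un}(\chi,\mathcal N_\delta)\gtrsim\delta^{-2}. \tag{4}$$

Some chart defined near $\mathcal N_\delta$ has $\kappa_{\rm pt}\lesssim\delta^{-1}$ and $\kappa_{\rm un}\lesssim\delta^{-2}$ on that set.

Since $N\ge9$, the first exponent is at least $3/4$. On $\mathcal N_\delta$ it is within $2/(N-1)$ of optimal, and the second exponent is exact. The chart may depend on $\delta$. We assume no bound on its derivatives and no extension to collisions.

Appendix A shows that $\mathcal N_\delta$, after rescaling and up to bounded distortion, is a family of circles over a ball of radius $\asymp1/\delta$. The circles have bounded length along a central slice of dimension $N-3$. We call this set the *neck*. One short circle gives the uniform bound. For the pointwise bound, the image of every short circle must lie close to the boundary of the neck's image, relative to its own length. Hardy's inequality limits how many circles can do so.

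### 3.2 The exceptions are lines and pairs

**Theorem 2 (classification).** Take the common-width model in $L^2(\mathbb R^d)$, with positive scalar amplitudes and centers in a bounded open ball. If $d=1$ or $n\le2$, some chart has $\kappa_{\rm un}<\infty$ on the set of all such states. If $d\ge2$ and $n\ge3$, every chart on that set has $\kappa_{\rm pt}=\infty$.

Both successful charts are explicit. Put $z_i=\mu_i/(\sqrt2\sigma)$ and $\tilde c_i=c_ie^{-|z_i|^2/2}$. On a line, the classical moments $M_k=\sum_i\tilde c_iz_i^k$ with $k<2n$ suffice. For a pair in any dimension, let $M_0=\tilde c_1+\tilde c_2$, $w_i=\tilde c_i/M_0$, $\bar z=w_1z_1+w_2z_2$ and $\zeta=z_2-z_1$. Then use

$$\chi=M_0\big(1,\ \bar z,\ w_1w_2|\zeta|\zeta,\ w_1w_2(w_1-w_2)|\zeta|^3\big). \tag{5}$$

Appendix B verifies both charts. The next theorem shows that, for $d\ge2$, the mixing of geometry and amplitude in (5) is necessary.

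### 3.3 Retaining geometry forfeits the gain

**Theorem 3 (appearance charts).** Take a Gaussian model with $n\ge2$ and $m\ge2$, and fix a channelwise appearance chart $Q$.

(a) There is $k_0>0$, independent of $Q$, such that $\liminf_{\delta\to0}\delta^{4(n-1)}K_Q(\delta)\ge k_0$.

(b) For the common-width model in $L^2(\mathbb R^d)$, as $\delta\to0$,

$$K_Q(\delta)\ge\big(1-O_Q(\delta)\big)K_E(\delta),\qquad K_E(\delta)\asymp\delta^{-4(n-1)}. \tag{6}$$

The hypothesis $m\ge2$ includes one-dimensional Gaussians with learned widths. In part (b), $E$ merely multiplies all amplitudes by one constant. No fixed channelwise chart therefore does better, to leading order, than leaving the amplitudes alone.

The proof is a rigidity argument. Finite coupling at all amplitude ratios forces the linear part of $Q$ to have the form $\sum_ic_iv_i(\theta_i)$. To compensate for a collision, the vectors $v_i$ must become dependent as the atoms meet. When $m\ge2$, this can happen at only finitely many sites.

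Theorem 3 fixes the chart before $\delta$ tends to zero. The following bounds also cover charts designed for one value of $\delta$, and arbitrary mixing of RGB channels.

**Proposition 4 (tailored and channel-mixing charts).** Take a Gaussian model with $n\ge2$ and $m\ge2$. There is $\delta_0>0$ such that, for all $\delta<\delta_0$:

(a) every channelwise appearance chart has $K_Q(\delta)\gtrsim\delta^{-2(n-1)}$;

(b) if $p$ is odd, every appearance chart has $K_Q(\delta)\gtrsim\delta^{-2}$.

Appendix C proves Theorem 3 and Proposition 4.

### 3.4 From conditioning to local rates

Suppose the target image is rendered exactly by some state. The Hessian of half the squared error at that state is $G_\chi$, so gradient descent with step $\tau$ linearizes to $I-\tau G_\chi$. Call the spectral radius of this matrix the *local factor*. It is at least $(\kappa-1)/(\kappa+1)$, where $\kappa$ is the condition number of $G_\chi$.

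By Theorem 1, every chart has a target in $\mathcal N_\delta$ with local factor at least $1-C\delta^{(N-3)/(N-1)}$, even when $\tau$ is tuned for that target. A single step that is stable for all targets in $\mathcal N_\delta$ must satisfy $\tau\le2/\sup\lambda_{\max}$. Some target then has factor at least $1-C\delta^2$. Under Theorem 3, for small $\delta$, some $\delta$-separated target has factor at least $1-C\delta^{4(n-1)}$ for every positive definite block preconditioner.

## 4 Extensions and Scope

**Other dictionaries and losses.** Theorem 1 holds for every real-analytic dictionary satisfying the finite independence condition (J) of Appendix A.1. It also holds for the Fisher information of Gaussian mixture densities on $\mathbb R^d$, with $N$ replaced by the number $N-1$ of free parameters (Appendix A.5).

**Limits of the results.** The model is additive, so occlusion and alpha compositing are not covered. The bounds concern worst-case states, and their proofs use dim atoms. Theorem 1 allows any fixed preconditioner and any state-dependent scalar rate. It does not cover adaptive per-coordinate rates, redundant parameters or switching among charts. Theorem 3 allows all state-dependent block rescalings, but gives no finite-step statement about Adam or Rprop.

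Two exponents remain undetermined. We do not know the best unrestricted exponent on the set of all $\delta$-separated states. For channelwise charts tailored to $\delta$ in the common-width continuum model, we only place the exponent between $2(n-1)$ and $4(n-1)$.

## 5 Related Work

The closest work is Anonymous (2026). We adopt its appearance charts and coupling criterion. We also reuse two of its devices: linearization at zero color, and polynomial remainders for Hermite tails. Slow learning near collisions is a main motivation for natural gradients (Amari et al., 2006), and Esser & Nielsen (2022) analyze particular reparameterizations near such singularities.

Moment comparisons for Gaussian mixtures are developed by Wu & Yang (2020) and Doss et al. (2023). The one-dimensional case of Theorem 2 belongs to this line, and we do not claim it as new. Separation exponents in the native parameters are known for super-resolution and mixture estimation (Batenkov et al., 2021; Nguyen et al., 2026), through interpolation arguments like those of Appendix C.3. Our bounds concern what survives optimization over coordinates.

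Mairhuber (1956) and Curtis (1959) exchange two points to rule out multivariate Haar systems. Their argument already excludes charts built from $n$ fixed scalar measurements. Theorem 3 also treats label-dependent and nonlinear charts, which do exist, and measures their conditioning.

Short essential loops are a known obstruction in Lipschitz geometry (Birbrair et al., 2008). Our uniform bound uses the path-lifting idea of John (1968), which has a quasiconformal counterpart (Martio et al., 1971). The Hardy inequality is due to Ancona (1986) and Lewis (1988). Encoding cubature rules by commuting matrices is also established (Degani et al., 2005). To our knowledge, the neck in Gaussian models and the resulting bounds over all charts are new.

## 6 Conclusion

Coordinates can cure collisions of positive common-width Gaussians on a line, and of pairs in any dimension. From three atoms in the plane onward, no single chart does. In that regime, conditioning independent of separation and amplitude requires more than a change of variables.

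## Reproducibility Statement

The results are mathematical and use no experiments. The appendices contain all proofs. Their one nonelementary external input is the Hardy inequality stated in Appendix A.4.

## Appendix

**Guide to the proofs.**

| Question | Argument | Appendix |
|---|---|---|
| Can any chart succeed? | Metric of the neck; Hardy's inequality | A |
| Which cases escape? | Moment and pair coordinates | B |
| What can appearance charts gain? | Determinant positivity; divided differences | C |

## A The Neck and the Unrestricted Lower Bound

### A.1 The independence condition

Write $\partial_a$ for the derivative in the $a$th coordinate of $\theta$. The proof uses only real analyticity of $\psi$ and the following condition.

**(J)** There are distinct points $\theta_*,\theta_4^*,\dots,\theta_n^*\in\Theta$ for which the following vectors are jointly linearly independent:

- $\psi$ and $\partial_1\psi,\dots,\partial_m\psi$ at each of these points;
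- $\partial_a\partial_b\psi(\theta_*)$ for $a\le2$ and $a\le b\le m$;
- $\partial_a\partial_b\partial_c\psi(\theta_*)$ for $a\le b\le c\le2$.

Gaussian dictionaries are analytic, since they extend holomorphically to nearby complex parameters. We check (J) for $d\ge2$.

In the common-width model, the listed vectors at $\theta_*$ are, up to sign, distinct spatial derivatives $\partial_x^\nu\psi(\theta_*)$ of order at most three. In the anisotropic model, order the parameters so that the first two are $\Sigma_{11}$ and $\Sigma_{22}$. By the heat equation, $\partial/\partial\Sigma_{ab}$ acts as a nonzero multiple of $\partial_{x_a}\partial_{x_b}$. The three groups then give spatial derivatives of orders $0$–$2$, $3$–$4$ and $6$. These are again distinct. The only possible coincidence is $\partial_{x_1}^2\partial_{x_2}^2$, and it arises from the single listed vector $\partial_1\partial_2\psi$.

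Choose any $\theta_*\in\Theta$, with center $\mu_*$ and covariance $\Sigma_*$. Give $\theta_k^*$ the same covariance and the center $\mu_*+\lambda_k\Sigma_*e_1$, where the $\lambda_k$ are small, distinct and nonzero. After division by $\psi(\theta_*)$, a linear relation becomes

$$P_*(x)+\sum_{k\ge4}P_k(x)e^{\lambda_kx_1}=0,\qquad \deg P_*\le6,\quad\deg P_k\le2 .$$

On a line parallel to the first axis, this is an exponential polynomial with at most $3n-2$ coefficients. Unless trivial, it has fewer than $3n-2$ real zeros. Each polynomial therefore vanishes on all such grid lines, and hence identically. Distinct spatial derivatives of one Gaussian are independent, so the relation is trivial. This proves (J) for both output spaces.

### A.2 Weighted triangles with fixed mean and covariance

**Lemma A.1 (Standardized triangles).** There are smooth functions $w_j>0$ and $t_j\in\mathbb R^2$, $j=1,2,3$, of $(\beta,\phi)\in\mathbb C\times\mathbb R/2\pi\mathbb Z$ with the following properties.

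1. The weights sum to one, and the weighted points have mean zero and covariance $I$.
2. The labeled triple determines $(\beta,\phi)$. Also $w_j=(1+|t_j|^2)^{-1}$, and $|t_i-t_j|\ge2$ for $i\ne j$.
3. The third-moment tensor $T$ satisfies $|dT|^2\asymp|d\beta|^2+(1+|\beta|^2)\,d\phi^2$.
4. For some $R\lesssim1+|\beta|$, we have $|t_j|\le2R$, and the moments $m_\nu=\sum_jw_jt_j^\nu$ obey

$$|m_\nu|\le R^{|\nu|-2}\quad(|\nu|\ge2),\qquad |dm_\nu|\le|\nu|R^{|\nu|-3}|dT|\quad(|\nu|\ge3). \tag{7}$$

*Proof.* Symmetric three-tensors on $\mathbb R^2$ have linear coordinates

$$\alpha=(T_{111}-3T_{122})+i(3T_{112}-T_{222}),\qquad \beta=(T_{111}+T_{122})+i(T_{112}+T_{222}).$$

Define $T(\beta,\phi)$ by $\alpha=\sqrt{8+|\beta|^2}\,e^{3i\phi}$. This tensor satisfies the estimate in item 3.

Let $T_a=(T_{abc})_{b,c}$. On $\mathbb R\oplus\mathbb R^2$, with basis $e_0,e_1,e_2$, set

$$X_a=\begin{bmatrix}0&e_a^\top\\ e_a&T_a\end{bmatrix},\qquad a=1,2.$$

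The commutator $[X_1,X_2]$ is skew-symmetric, and its zeroth row vanishes because $T$ is symmetric. Its remaining entry is

$$1+T_{111}T_{122}+T_{112}T_{222}-T_{112}^2-T_{122}^2=1-\tfrac18(|\alpha|^2-|\beta|^2)=0 .$$

So $X_1$ and $X_2$ have a common orthonormal eigenbasis $o_j$, with joint eigenvalues $t_j\in\mathbb R^2$. Since $X_ae_0=e_a$, we have $o_j=(o_j\cdot e_0)(1,t_j)$. Put $w_j=(o_j\cdot e_0)^2$. Orthonormality gives $w_j(1+|t_j|^2)=1$, and $t_i\cdot t_j=-1$ for $i\ne j$. Hence $|t_i-t_j|^2=1/w_i+1/w_j\ge4$.

The spectral theorem gives $m_\nu=e_0^\top X^\nu e_0$. This proves item 1 and identifies the third moments with $T$. Take $R=\max_a\|X_a\|$. Then (7) follows from the product rule, because $|X_ae_0|=1$ and $dX_a\,e_0=0$.

It remains to label the points. The joint eigenvalues are simple, so they form a smooth three-sheeted covering of $\mathbb C\times S^1$. Over $\beta=0$ they are $\sqrt2\,e^{i(\phi+2\pi j/3)}$. Indeed, for this equally weighted triangle, $X_a$ is multiplication by the $a$th coordinate in the orthonormal basis formed by $1$ and the two coordinates. The covering is thus trivial over $\{0\}\times S^1$, and hence everywhere.

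A triple determines $T$, and so determines $\beta$ and $3\phi$. Adding $2\pi/3$ to $\phi$ permutes the labels by a locally constant permutation, which is a three-cycle at $\beta=0$. The labeled triple therefore determines $\phi$. □

### A.3 The metric of the neck

Let $M_\Lambda$ be the set of $(x,\beta,\phi)\in\mathbb R^{N-3}\times\mathbb C\times S^1$ with $|x|^2+|\beta|^2\le\Lambda^2$. Give it the metric

$$g=|dx|^2+|d\beta|^2+(1+|\beta|^2)\,d\phi^2. \tag{8}$$

Put $c_*=(1,\dots,1)/\sqrt p$, and let $\iota:\mathbb R^2\to\mathbb R^m$ be the inclusion of the first two coordinates. Split $x=(x',x'')$ as follows:

- $x'$ consists of $b\in\mathbb R^m$, $\gamma\in\mathbb R^p$, and $(b_k,\gamma_k)\in\mathbb R^m\times\mathbb R^p$ for $4\le k\le n$.
- $x''$ consists of a matrix $A\in\mathbb R^{m\times2}$ whose top $2\times2$ block $A_0$ is symmetric, and a linear map $B:\mathbb R^2\to c_*^\perp$.

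These have total dimension $N-3$. Map $M_\Lambda$ to states by

$$\begin{aligned}\theta_j&=\theta_*+\delta^3b+\delta(\iota+\delta A)t_j,& c_j&=w_j(c_*+\delta^3\gamma+\delta^2Bt_j),& j&\le3,\\ \theta_k&=\theta_k^*+\delta^3b_k,& c_k&=c_*+\delta^3\gamma_k,& k&\ge4.\end{aligned} \tag{9}$$

**Lemma A.2 (Neck metric).** Suppose $\psi$ is analytic and satisfies (J). Fix a sufficiently small $\eta>0$, let $\delta\le\eta/4$, and put $\Lambda=\eta/\delta$. Then (9) embeds $M_\Lambda$ in the $\delta$-separated states with positive colors and $\delta^2\lesssim|c_i|\lesssim1$. On $M_\Lambda$,

$$\|df\|^2\asymp\delta^6g. \tag{10}$$

*Proof.* We have $\delta|x|\le\eta$ and $\delta R\le C\eta$. For $i\ne j$ in $\{1,2,3\}$, Lemma A.1 gives $|\theta_i-\theta_j|\ge2\delta(1-\eta)\ge\delta$. All atoms stay within $O(\eta)$ of their base points, so the other separations also exceed $\delta$. The color bounds follow from $c_j=w_j(c_*+O(\eta))$ and $w_j\gtrsim\delta^2$.

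*Injectivity.* The numbers $c_j\cdot c_*$, $j\le3$, are proportional to the weights and so determine them. The weighted mean of the $\theta_j$ then determines $b$. Their first two coordinates have covariance $\delta^2(I+\delta A_0)^2$. Since $I+\delta A_0$ is positive definite, this determines $A_0$, then the $t_j$, and then $(\beta,\phi)$. The $t_j$ are affinely independent, so (9) determines the remaining variables.

*The differential.* Put $z'=\delta^3x'$ and $z''=\delta x''$, so that $|z|\le\eta$. The function

$$\Psi(y;z)=\psi\big(\theta_*+\delta^3b+(\iota+\delta A)y\big)\otimes(c_*+\delta^3\gamma+\delta By)$$

is analytic in $(y,z)$ and, in these variables, does not depend on $\delta$. Cauchy estimates give $\Psi=\sum_\nu\Psi_\nu(z)y^\nu$ with $\|\Psi_\nu\|+\|\partial_z\Psi_\nu\|\le C^{|\nu|+1}$. If $F(z')$ denotes the contribution of atoms $4,\dots,n$, then

$$f=F(z')+\Psi_0(z')+\delta^2\big(\Psi_{(2,0)}+\Psi_{(0,2)}\big)(z)+\sum_{|\nu|\ge3}\delta^{|\nu|}m_\nu\Psi_\nu(z).$$

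Apply (7) and $\delta R\le C\eta$. The $z$-derivative of the last sum is $O(\delta^2\eta)$. Varying the triangle changes its terms with $|\nu|\ge4$ by $O(\delta^3\eta)|dT|$ in total. Freezing the remaining coefficients at $z=0$ gives

$$df=\delta^3\big[\mathcal J(dx,dT)+O(\eta)(|dx|+|dT|)\big], \tag{11}$$

with an implied constant independent of $\delta$ and $\eta$. Here $\mathcal J$ is the fixed linear map

$$\begin{aligned}\mathcal J={}&D\psi\,db\otimes c_*+\psi\otimes d\gamma+\sum_{k\ge4}\big(D\psi(\theta_k^*)\,db_k\otimes c_*+\psi(\theta_k^*)\otimes d\gamma_k\big)\\ &+\sum_{a\le2}\big(\partial_aD\psi\,(dA\,e_a)\otimes c_*+\partial_a\psi\otimes dB\,e_a\big)+\tfrac16\sum_{a,b,c\le2}dT_{abc}\,\partial_a\partial_b\partial_c\psi\otimes c_*,\end{aligned}$$

where unmarked derivatives are taken at $\theta_*$.

This map is injective. Suppose its value is zero. By (J), the $c_*^\perp$ component forces $dB=0$ and kills the $c_*^\perp$ parts of $d\gamma$ and $d\gamma_k$. In the $c_*$ component, each remaining variable multiplies its own vector from (J). In particular, symmetry of $dA_0$ leaves a single variable multiplying $\partial_1\partial_2\psi$. So all variables vanish.

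For small $\eta$, (11) now gives $\|df\|\asymp\delta^3(|dx|+|dT|)$. This is (10), by item 3 of Lemma A.1. It also shows that (9) is an immersion, and hence an embedding. □

Let $\mathcal N_\delta$ be the image of $M_\Lambda$.

### A.4 The neck cannot be flattened

We use the following result.

**Hardy inequality.** Let $N\ge2$, and let $D\subset\mathbb R^N$ be a bounded open set with connected complement. Put $r(y)=\operatorname{dist}(y,\partial D)$. Every $u\in C_c^1(D)$ satisfies

$$\int_D\frac{|u|^N}{r^N}\,dy\le C_N\int_D|\nabla u|^N\,dy, \tag{12}$$

where $C_N$ depends only on $N$.

This is a case of Korte & Shanmugalingam (2010, Theorem 3.18 in the arXiv version). That theorem gives (12) quantitatively whenever the complement is uniformly perfect. A connected unbounded set is uniformly perfect with an absolute constant.

**Lemma A.3 (Distortion).** Let $N\ge4$ and $\Lambda\ge4$. Let $h:M_\Lambda\to\mathbb R^N$ be a smooth embedding, and let $\sigma_1\le\dots\le\sigma_N$ be the singular values of $dh$ with respect to $g$. Then

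$$\frac{\sup\sigma_N}{\inf\sigma_1}\ge\frac\Lambda\pi,\qquad \sup\Big(\frac{\sigma_N}{\sigma_1}\Big)^2\gtrsim\Lambda^{(N-3)/(N-1)}. \tag{13}$$

*Proof.* Put $D=h(\operatorname{int}M_\Lambda)$. This is a bounded open set, and its boundary $h(S^{N-2}\times S^1)$ is connected. Each point outside $D$ is joined to $\partial D$ by a shortest segment, which avoids $D$. The complement is therefore connected, and (12) applies.

Fix an interior $(x,\beta)$, and let $\Gamma$ be the corresponding $\phi$-circle. It is not contractible in $M_\Lambda$. So $h(\Gamma)$ is contained in none of the balls $B(y,r(y))\subset D$. If $\ell$ is the length of $h(\Gamma)$, it follows that

$$r(y)\le\ell/2\qquad\text{for every }y\in h(\Gamma). \tag{14}$$

For the central circle, $\ell\le2\pi\sup\sigma_N$. A shortest segment from a point $y$ of its image to $\partial D$ pulls back to a path of $g$-length at least $\Lambda$. Hence $r(y)\ge\Lambda\inf\sigma_1$. Together with (14), this proves the first inequality.

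For the second, (14) gives $\int_\Gamma\sigma_N/(r\circ h)\,ds\ge2$ on every circle. The circles in the tube $U=\{|x|\le\Lambda/4,\ |\beta|\le1\}$ have bounded length. Apply Hölder's inequality on each one and integrate over $(x,\beta)$:

$$\int_U\Big(\frac{\sigma_N}{r\circ h}\Big)^Nd\mathrm{vol}_g\gtrsim\Lambda^{N-3}.$$

Let $L=\sup\sigma_N/\sigma_1$. The Jacobian of $h$ lies between $L^{1-N}\sigma_N^N$ and $L^{N-1}\sigma_1^N$. The lower bound gives

$$\int_{h(U)}r^{-N}\,dy\gtrsim L^{1-N}\Lambda^{N-3}. \tag{15}$$

Choose a smooth cutoff $v$, supported in $\operatorname{int}M_\Lambda$, with $v=1$ on $U$ and $|dv|_g\lesssim1/\Lambda$. Put $u=v\circ h^{-1}$. Since $\mathrm{vol}_g(M_\Lambda)\lesssim\Lambda^N$, the upper Jacobian bound gives

$$\int_D|\nabla u|^N\,dy\le L^{N-1}\int_{M_\Lambda}|dv|_g^N\,d\mathrm{vol}_g\lesssim L^{N-1}. \tag{16}$$

Combining (12), (15) and (16) yields $L^{2(N-1)}\gtrsim\Lambda^{N-3}$. □

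*Proof of Theorem 1.* Let $h$ be the map (9) followed by $\chi$. By (10), $\lambda_{\max}(G_\chi)\asymp\delta^6\sigma_1^{-2}$ and $\lambda_{\min}(G_\chi)\asymp\delta^6\sigma_N^{-2}$. Since $\Lambda=\eta/\delta$, Lemma A.3 gives (4).

For the upper bounds, use the chart for which

$$h(x,\beta,\phi)=\big(x,\ \operatorname{Im}\beta,\ \varrho(\operatorname{Re}\beta)e^{i\phi}\big),\qquad \varrho(s)=3\sqrt\Lambda+\int_0^s\frac{dt}{\sqrt{1+|t|}}.$$

On $[-\Lambda,\Lambda]$, the function $\varrho$ is increasing with values in $[\sqrt\Lambda,5\sqrt\Lambda]$, so $h$ is an embedding. Up to constants, its singular values are $1$, $(1+|\operatorname{Re}\beta|)^{-1/2}$ and $\sqrt\Lambda/(1+|\beta|)$. At any one point their ratios are $O(\sqrt\Lambda)$. Across all points their ratios are $O(\Lambda)$. Squaring gives the two upper bounds. □

### A.5 Fisher information

Take $p=1$, divide the amplitudes in (9) by $n-2$, and restrict to the hyperplane $\gamma+\sum_k\gamma_k=0$. Then $f$ is a probability density, and the parameter set is $M_\Lambda$ with one fewer flat direction.

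Let $q$ be the Gaussian density with center $\mu_*$ and covariance $\tfrac34\Sigma_*$. Some $w_j$ is at least $1/3$, so for small $\eta$ we have $q\lesssim f\lesssim1$ pointwise. Thus

$$\int(df)^2\lesssim\int\frac{(df)^2}{f}\lesssim\int\frac{(df)^2}{q}.$$

Near the base points of Appendix A.1, the dictionary is analytic and satisfies (J) in both $L^2(dx)$ and $L^2(q^{-1}dx)$. Lemma A.2 makes both outer expressions comparable to $\delta^6g$. The Fisher metric is therefore comparable to $\delta^6g$, and Appendix A.4 applies in dimension $N-1$.

## B Uniform Coordinates for Lines and Pairs

The negative part of Theorem 2 follows from Theorem 1. For the positive part, rescale $\psi$ by a constant so that it has unit norm. Its expansion in orthonormal Hermite functions is

$$\psi(\mu)=e^{-|z|^2/2}\sum_\nu\frac{z^\nu}{\sqrt{\nu!}}\,h_\nu,\qquad z=\frac{\mu}{\sqrt2\sigma}. \tag{17}$$

With $M_k=\sum_i\tilde c_iz_i^{\otimes k}$, this gives $\|df\|^2=\sum_k|dM_k|^2/k!$. It suffices to find a chart with $|dM_k|\le C^{k+1}|d\chi|$ for all $k$, and $|d\chi|\lesssim\|df\|$.

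**One dimension.** Take $\chi=(M_0,\dots,M_{2n-1})$. The Vandermonde determinant makes this map injective for each ordering of the centers. The confluent Vandermonde determinant makes its differential invertible. Clearly $|d\chi|\lesssim\|df\|$.

The functional $P\mapsto d\sum_i\tilde c_iP(z_i)$ vanishes on multiples of $\prod_i(t-z_i)^2$. Hence $dM_k=\sum_{j<2n}R_{kj}\,dM_j$, where $\sum_jR_{kj}t^j$ is the remainder of $t^k$ modulo that polynomial. Its companion matrix is bounded, so $|R_{kj}|\le C^k$.

**Two atoms.** Write $z_2-z_1=rv$ with $r>0$ and $|v|=1$. Put $a=w_1w_2r^2$, $s=(w_1-w_2)r$ and $b=as$. The chart (5) is $M_0(1,\bar z,av,b)$. The positions of the atoms along $v$, relative to $\bar z$, are the negative and positive roots of $t^2-st-a$. They determine the weights, so the chart has a smooth inverse. Because $\bar z$, $a$ and $b$ are bounded,

$$|d\chi|\asymp|dM_0|+M_0\big(|d\bar z|+|da|+a|dv|+|db|\big). \tag{18}$$

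The normalized central moments are $\gamma_jv^{\otimes j}$, where $\gamma_0=1$, $\gamma_1=0$ and $\gamma_{j+1}=s\gamma_j+a\gamma_{j-1}$. For $j\ge2$ this gives $\gamma_j=aP_j(a,s)$, with polynomials satisfying $|P_j|+|\nabla P_j|\le C^j$ on the bounded range of $(a,s)$. Since $a\,ds=db-s\,da$,

$$|d(\gamma_jv^{\otimes j})|\le C^j(|da|+a|dv|+|db|).$$

Expanding $M_k$ binomially about $\bar z$ gives $|dM_k|\le C^{k+1}|d\chi|$.

Conversely, $\bar z$, $av^{\otimes2}$ and $bv^{\otimes3}$ are polynomials in the bounded tensors $M_k/M_0$, $k\le3$. Their differentials are therefore $O(\|df\|/M_0)$. Also $|d(av^{\otimes2})|^2=da^2+2a^2|dv|^2$ and $|d(bv^{\otimes3})|\ge|db|$. By (18), $|d\chi|\lesssim\|df\|$.

For one atom, the same argument applies to $\chi=M_0(1,z_1)$. □

## C Rigidity of Appearance Charts

### C.1 Reduction to a linear chart

Write $\Phi c=\sum_i\psi(\theta_i)\otimes c_i$. In the chart $Q$, an output velocity $\dot f$ splits into a geometry part and the appearance part $\Phi(\dot c+Q_c^{-1}Q_\theta\dot\theta)$. The projection onto the appearance part has norm $S=(1-\rho^2)^{-1/2}$, and

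$$\frac{1+\rho}{1-\rho}=\big(S+\sqrt{S^2-1}\big)^2=4S^2+O(1). \tag{19}$$

Let $S_Q(\theta)$ be the supremum of $S$ over colors at the configuration $\theta=(\theta_1,\dots,\theta_n)$. Let $S_Q[\delta]$ be its supremum over $\delta$-separated configurations. A fixed linear map applied after $Q$ changes none of these quantities, so we discard it. Put $V(\theta)=Q_c(\theta,0)$, and let $V_i$ be the block of columns belonging to atom $i$.

**Lemma C.1 (Linearization).** Suppose $S_Q(\theta)<\infty$. For all $c$, $\dot c$ and $\dot\theta$, including colors with vanishing entries,

$$\big\|\Phi\big(\dot c+V^{-1}(\partial_{\dot\theta}V)c\big)\big\|\le S_Q(\theta)\|\dot f\|,\qquad \dot f=\Phi\dot c+\sum_iD\psi(\theta_i)\dot\theta_i\otimes c_i. \tag{20}$$

Moreover, $\partial_{\theta_j}V_i=0$ at $\theta$ whenever $j\ne i$.

*Proof.* Assume first that every $c_i\ne0$. Use color $tc$ and velocities $(\dot\theta,t\dot c)$, so that the output velocity is $t\dot f$. The appearance part must then be $O(t)$. Since $\Phi$ is injective, $Q_\theta(\theta,0)=0$. Dividing by $t$ and letting $t\to0$ gives (20), which extends to all $c$ by continuity.

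Now support $c$ on atom $i$, move only atom $j\ne i$, and set $\dot c=0$. Then $\dot f=0$, so (20) gives the last claim. □

For a channelwise chart, we restrict (20) to one channel. Then $V$ is an invertible $n\times n$ matrix with columns $V_i$.

Throughout this appendix, $e\in\mathbb R^m$ is the unit vector that translates a center along the first axis. The vectors $\psi,\partial_e\psi,\dots,\partial_e^{n-1}\psi$ are independent at every point of $\Theta$. Indeed, on a line parallel to that axis they are a Gaussian times polynomials of degrees $0,\dots,n-1$.

### C.2 A chart can degenerate at only finitely many sites

Fix an open ball $\mathcal B$ whose closure is a compact subset of $\Theta$.

**Lemma C.2 (Regular sites).** Let $m\ge2$, and let $Q$ be channelwise with $S_Q(\theta)<\infty$ at every configuration in $\mathcal B$. Then $V_i(\theta)=v_i(\theta_i)$ for smooth maps $v_i:\mathcal B\to\mathbb R^n$. The vectors $v_1(x),\dots,v_n(x)$ are independent for all but finitely many $x\in\mathcal B$.

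*Proof.* Since $m\ge2$, the configurations with a prescribed $\theta_i$ form a connected set. Lemma C.1 therefore gives $V_i=v_i(\theta_i)$. The whole configuration space is also connected, so $\det[v_i(\theta_i)]$ has one sign on it, say positive. By continuity, the determinant is nonnegative on all of $\mathcal B^n$.

Suppose infinitely many sites are degenerate. There are finitely many sign patterns, so we can choose distinct $x_1,\dots,x_n$ and relations $\sum_i\lambda_{ik}v_i(x_k)=0$ with the same nonzero pattern $\varepsilon_i=\operatorname{sign}\lambda_{ik}$. Define

$$\tilde v_i=\sum_k|\lambda_{ik}|v_i(x_k)\quad\text{if }\varepsilon_i\ne0,\qquad \tilde v_i=v_i(x_i)\quad\text{if }\varepsilon_i=0.$$

Then $\sum_i\varepsilon_i\tilde v_i=0$, so $\det[\tilde v_i]=0$. On the other hand, multilinearity expands this determinant into nonnegative terms. One of them is a positive multiple of $\det[v_i(x_i)]>0$, a contradiction. □

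### C.3 Proof of Theorem 3

If $S_Q(\theta)=\infty$ at some configuration, then $K_Q(\delta)=\infty$ for all small $\delta$, and both lower bounds hold. Otherwise choose a regular site $x_0\in\mathcal B$ by Lemma C.2. Then $V^{-1}$ and the $Dv_i$ are bounded near $(x_0,\dots,x_0)$.

Put $u_i=c_i\dot\theta_i$, $\bar u=\sum_iu_i$ and $|u|=\sum_i|u_i|$. When all atoms lie within a small distance $h$ of $x_0$, the vector on the left of (20) is

$$\dot f-\sum_iD\psi(\theta_i)u_i+\Phi V^{-1}\sum_iDv_i(\theta_i)u_i=\dot f-D\psi(x_0)\bar u+\lambda\psi(x_0)+O_Q(h|u|)$$

for some scalar $\lambda$. To leading order, the chart controls only this scalar. Let $P$ be the orthogonal projection onto $\psi(x_0)^\perp$. Applying it gives

$$\big(S_Q(\theta)+1\big)\|\dot f\|\ge\|PD\psi(x_0)\bar u\|-C_Qh|u|. \tag{21}$$

**Part (a).** Put $t_j=j\delta$, $\theta_j=x_0+t_je$ and $\omega(t)=\psi(x_0+te)$. The confluent divided difference has the form

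$$\omega[t_1,t_1,\dots,t_n,t_n]=\sum_j\big(a_j\omega'(t_j)+b_j\omega(t_j)\big),\qquad a_j=\prod_{k\ne j}(t_j-t_k)^{-2}.$$

Choose $u_j=a_je$ and $\dot c_j=b_j$, so that $\dot f$ equals this vector. The Hermite–Genocchi formula gives $\|\dot f\|\lesssim1$. All $a_j$ are positive, so $\bar u=|u|e$ and $|u|\asymp\delta^{-(2n-2)}$. Also $\|P\partial_e\psi(x_0)\|\gtrsim1$, uniformly for $x_0\in\mathcal B$. By (21), $S_Q[\delta]\gtrsim\delta^{-(2n-2)}$ once $\delta$ is below a threshold depending on $Q$. Equation (19) proves (a).

**Part (b).** Normalize $\|\psi\|=1$. Then $E$ is the identity chart, and $PD\psi(x_0)=D\psi(x_0)$. For $E$, the appearance part in each channel is $\dot f-\sum_iD\psi(\theta_i)u_i$. Squared norms add over channels, so the supremum $S_E[\delta]$ is the same as for one channel.

We first bound $u$. Fix $i$ and a unit vector $\xi$, and put $y_j=\theta_j-\theta_i$. Consider

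$$W(y)=(\xi\cdot y)\prod_{j\ne i}\frac{|y-y_j|^2}{|y_j|^2}.$$

By (17), recentered at $\theta_i$, some $\varphi\in L^2$ satisfies $\langle\psi(\theta_i+y),\varphi\rangle=W(y)e^{-|y|^2/4\sigma^2}$. Its norm is at most a constant times the largest coefficient of $W$. This function vanishes with its gradient at every $y_j$, $j\ne i$. At the origin it vanishes and has gradient $\xi$. Hence $\langle\dot f,\varphi\rangle=\xi\cdot u_i$, and

$$|u_i|\lesssim\|\dot f\|\prod_{j\ne i}\max\{1,|\theta_i-\theta_j|^{-2}\}. \tag{22}$$

This gives $S_E[\delta]\lesssim\delta^{-(2n-2)}$. Part (a), applied to $E$, supplies the matching lower bound.

Now choose a $\delta$-separated configuration and a velocity with $\|\dot f\|=1$ whose appearance part for $E$ has norm at least $S_E[\delta]-1$. Some $|u_i|$ must then be $\gtrsim\delta^{-(2n-2)}$. Each factor in (22) is at most $\delta^{-2}$, so for this $i$ each factor is $\gtrsim\delta^{-2}$. The configuration therefore has diameter $O(\delta)$.

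Translate it so that one atom is at $x_0$. Translation preserves all output norms. Since $|u|\lesssim\delta^{-(2n-2)}$,

$$\|D\psi(x_0)\bar u\|\ge S_E[\delta]-2-O(\delta^{-(2n-3)}).$$

Inserting this in (21) gives $S_Q[\delta]\ge(1-O_Q(\delta))S_E[\delta]$. Equation (19) gives (6). □

### C.4 Proof of Proposition 4

Assume $S=S_Q[\delta]<\infty$. By Lemma C.1, $\partial_{\theta_j}V_i=0$ for $j\ne i$ on the open set of configurations with separation greater than $\delta$. Let $V_1'$ be the derivative of $V_1$ as atom 1 moves in direction $e$. Mixed partial derivatives commute. So moving atom $j\ne1$ within this open set changes neither $V_1'$ nor any $V_i$ with $i\ne j$. The sign of $\det V$ also stays fixed. Place atom 1 at the center $x_0$ of $\mathcal B$, and again write $\omega(t)=\psi(x_0+te)$.

**Part (a).** Put $t_1=0$. For signs $\varepsilon_2,\dots,\varepsilon_n\in\{\pm1\}$, put $t_j=2\varepsilon_j(j-1)\delta$ and $\theta_j=x_0+t_je$. Since $m\ge2$, we can reverse $\varepsilon_j$ by moving atom $j$ along a semicircle about $x_0$. All separations stay at least $2\delta$.

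Let $y=V^{-1}V_1'$. By Cramer's rule, $y_j\det V$ is the determinant of $V$ with column $j$ replaced by $V_1'$. For $j\ge2$, it therefore does not depend on $\varepsilon_j$. Summing over all signs gives

$$\sum_\varepsilon\det V\sum_jt_jy_j=0 .$$

All these determinants have the same sign, so $\sum_jt_jy_j\le0$ for some choice of $\varepsilon$.

At that configuration, let $L_j$ be the Lagrange polynomials for the nodes $t_j$. In (20), take $c=(1,0,\dots,0)$, move only atom 1 with velocity $e$, and set $\dot c_j=-L_j'(0)$. The interpolation error formula gives

$$\dot f=\omega[0,0,t_2,\dots,t_n]\prod_{j\ge2}(-t_j)=O(\delta^{n-1}).$$

The vector on the left of (20) is $\sum_j(\dot c_j+y_j)\omega(t_j)$. Expand it in the Newton basis $\omega[t_1],\dots,\omega[t_1,\dots,t_n]$. The coefficient of $\omega[t_1,t_2]$ is

$$\sum_jt_j(\dot c_j+y_j)=-1+\sum_jt_jy_j\le-1.$$

As $\delta\to0$, this basis converges to the independent vectors $\omega^{(k)}(0)/k!$. The left side of (20) is therefore $\gtrsim1$, uniformly in $Q$. Hence $S\gtrsim\delta^{-(n-1)}$, and (19) proves (a).

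**Part (b).** Fix atoms $3,\dots,n$ at translates of $x_0$ as in Appendix A.1. The same exponential-polynomial argument shows that their images, $\omega(0)$ and $\omega'(0)$ are jointly independent. Put $\theta_2=x_0+te$ with $t=\pm2\delta$.

Let $Y$ be the $p\times p$ block of $V^{-1}V_1'$ belonging to atom 2. Then $\det Y\det V$ is the determinant of $V$ with $V_2$ replaced by $V_1'$. Moving atom 2 along a semicircle shows that $\det Y$ has the same sign at both values of $t$.

Give atom 1 an arbitrary unit color $c_1$, and give the others zero color. Move only atom 1, with velocity $e$. Take $\dot c_1=c_1/t$, $\dot c_2=-c_1/t$, and $\dot c_k=0$ for $k\ge3$. Then $\|\dot f\|\lesssim\delta$. Expand the left side of (20) in the uniformly independent vectors $\omega(0)$, $\omega[0,t]$ and $\psi(\theta_k)$, $k\ge3$. The coefficient of $\omega[0,t]$ is $(tY-I)c_1$. Therefore $\|tY-I\|\le CS\delta$.

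If $CS\delta<1$, then $\det(tY)>0$ at both values of $t$. For odd $p$, this gives $\det Y$ opposite signs at the two configurations, a contradiction. Hence $S\gtrsim\delta^{-1}$, and (19) proves (b). □
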